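# Matrix Completion with Gaussian Columns in Arbitrarily Overlapping Sums of Incoherent Subspaces

Claude

*Autonomous unpublished manuscript*

***Abstract*—When several disturbances act on a monitored system, each column of the data matrix lies in a sum of unknown subspaces, and the subspaces that occur together are not chosen at random. We give a polynomial-time method that recovers the subspaces and the missing entries from polynomially many columns. The overlap pattern is arbitrary, except that an inverse-polynomial fraction of the columns must use each subspace and tell each pair apart. We assume standard Gaussian coefficients, random erasures, and subspaces that are pairwise nearly orthogonal and incoherent with the coordinate axes. In $\mathbb R^n$, the number of subspaces may be any fixed power of $n$. The numbers of summands and of observed entries per column may be small powers of $n$, and no column has to lie in a single subspace. The error is any prescribed inverse polynomial. Under a two-sided separation condition, the same columns give arbitrary precision. For lines and no erasures, the method learns overcomplete incoherent dictionaries with arbitrary supports, which answers a question of Awasthi and Vijayaraghavan for Gaussian values in this sparsity range.**

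***Index Terms*—Missing data recovery, sum of subspaces, high-rank matrix completion, dictionary learning**

## I. Introduction

Lost entries of a data matrix can be restored when the data have few degrees of freedom. Low-rank matrix completion is the standard example [1]. A matrix whose columns lie in a union of subspaces can be completed even when it has full rank [2], [3], [4].

Gao et al. [5] observed that power system measurements need a richer model. Each disturbance contributes a subspace, and a channel reached by several disturbances lies in the sum of their subspaces. Their method learns linearly independent subspaces from the columns that lie in just one of them, and treats mixed columns as corruptions. The permitted share of mixed columns shrinks with the sampling rate, and at low rates the number of columns is $n^{\Omega(\log n)}$. One could regard each sum as a subspace of its own, but $k$ subspaces have $\binom ks$ sums of $s$ terms, and no sum need occur twice.

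For one-dimensional subspaces, this is dictionary learning. The efficient methods in [6], [7], [8], [9] need random or weakly dependent supports. Those in [10], [11] need atoms that are about equally active and weakly correlated. The method in [12] allows missing entries, but uses uniform supports and some complete columns. Such conditions fail for disturbances, since two nearby events reach almost the same channels.

For general supports there are uniqueness theorems [13], [14], and approximation algorithms that return a larger dictionary [15]. Awasthi and Vijayaraghavan [16] asked whether the dictionary itself can be recovered efficiently when the supports are arbitrary. Their algorithm needs additional samples with random supports.

We make three contributions, all for Gaussian coefficients and incoherent subspaces. (1) We show how to compute moments conditioned on events about the hidden support, with a bias far below the interference between subspaces. (2) We use these moments to recover the subspaces and the missing entries in polynomial time, even when two subspaces occur together in all but an inverse-polynomial fraction of the columns. (3) Under a two-sided separation condition, we reach arbitrary precision without further columns.

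Selecting columns by their correlation with a seed and then taking a covariance is an idea from [7], [8], [9]. Our selection rule is a higher-order kernel in the sense of [17]. The use of a fourth-moment operator follows [18], and the final decoder is a block Dantzig selector [19].

Section II states the model, the method and the theorems. Section III proves the main theorem from lemmas that are established in the Appendix. Section IV treats arbitrary precision, and Section V concludes.

## II. Problem Formulation and Main Results

### A. Problem formulation and assumptions

Let $S_1,\dots,S_k\subset\mathbb R^n$ be $r$-dimensional subspaces with orthonormal bases $U_i$ and orthogonal projections $P_i$. They need not be linearly independent. Fix arbitrary supports $\sigma_1,\dots,\sigma_N\subset\{1,\dots,k\}$ of size at most $s\le k$. The columns of $X$ are

$$x_j=\sum_{i\in\sigma_j}U_ic_{ij},\qquad c_{ij}\sim\mathcal N(0,I_r)\ \text{independently}.$$

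Each entry is observed independently with probability $p$. We write $\|\cdot\|$ for the Euclidean and spectral norms, and make the following assumptions.

**A1.** Every row of every $U_i$ has squared norm at most $\mu r/n$, and $\|P_iP_l\|\le\nu$ for $i\ne l$.

**A2.** Each $i$ belongs to at least $\gamma N$ supports. For each $i\ne l$, at least $\gamma N$ supports contain exactly one of $i,l$.

A2 cannot be dropped. An unused subspace is invisible. Two orthogonal subspaces that always occur together can be rotated inside their sum without changing the law of $X$.

The numerical parameters are known, while the subspaces and supports are not. Running times count operations on real numbers.

### B. Missing data recovery and its theoretical guarantee

Fix $a\ge1$ and $\delta>0$, and let $C$ be a large absolute constant. Set

$$L=\max\{sr,n^\delta\},\quad \eta=L^{-C/3},\quad \theta=\eta^{1/4},\quad d=\lceil a/\delta\rceil+2,$$

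$$\mathcal B=\{y:\ \|y\|_\infty\le L^3\sqrt{\mu/n},\ \ \|y\|\le L^3\}.$$

Let $x$ be a column with a uniformly random index, and let $\sigma$ be its support. Put $P_T=\sum_{i\in T}P_i$, so that $x\sim\mathcal N(0,P_\sigma)$ given $\sigma$.

Randomly split the observed set $\omega$ of $x$ as $\omega_1\cup\omega_2$, where $\omega_1,\omega_2$ are independent with rate $p'=1-\sqrt{1-p}\ge p/2$. Let $D=\operatorname{diag}(1_\omega)/p$ and $D_1=\operatorname{diag}(1_{\omega_1})/p'$. The method uses five notions.

- To **flatten** $z$ is to minimize the convex function $f(y-z)$ over $y\in\mathcal B$, to additive accuracy $\eta^{2d}$. Here $f(z)=\mathbb E(z^Tx)^{2d}/(2d-1)!!$.
- The **gate** of $z$ is the weight $\varphi(u)$, where $u=z^TD_1x/\theta$ and $\varphi$ is given by Lemma 2.
- An orthogonal projection $\Pi$ **locates** $T$ with error $\tau$ if $\|\Pi-P_T\|\le\tau$.
- The **hit moments** of $T$ are the numbers $\mathbb E[\chi_Tx^\alpha]$. Here $\chi_T=1\{\sigma\cap T\ne\emptyset\}$, and $x^\alpha$ is a monomial of degree at most $2d+2$.
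- The **cut** of a symmetric matrix at level $\lambda$ is its spectral projection above the midpoint of the longest eigenvalue-free subinterval of $[\lambda,2\lambda]$.

Every expectation is estimated from newly drawn columns.

---
**Subroutine 1** Discovery of a Group of Subspaces

**Input:** estimates $\hat P_i$ for the set $K$ of subspaces found so far.

(i) Draw a column $x_0$ and flatten $Dx_0$ to obtain $y$. Subtract $\hat P_iy$ for each $i\in K$ with $\|\hat P_iy\|>\eta^{1/2}$. Flatten the result to obtain $z$.

(ii) Estimate $q=\mathbb E\varphi(u)$ and $\ell=\mathbb E[u\varphi'(u)]$. Go back to (i) unless $q\ge\gamma/2$ and $\ell\le\eta\gamma$.

**Return:** the cut of $\mathbb E[\varphi(u)xx^T]/q$ at level $1/(4s)$.

---
**Subroutine 2** Splitting of a Group

**Input:** a projection $VV^T$ that locates $T$, where $|T|\ge2$ and $V$ has $m=r|T|$ orthonormal columns.

(i) For symmetric $m\times m$ matrices $H$, define

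$$\Psi_H(y)=(y^Ty-2d+2)(y^Ty)^{d-2}(y^THy)^2-2(y^Ty)^{d-1}y^TH^2y.$$

From the hit moments of $T$, compute the quadratic form $\mathcal Q(H)=\mathbb E[\chi_T\Psi_H(g+\sqrt{-1}\,V^Tx)]$, where $g\sim\mathcal N(0,I_m)$. Regard $\mathcal Q$ as an operator for the Frobenius inner product.

(ii) Apply the square root of the positive part of $\mathcal Q/\mathcal Q(I)$ to a standard Gaussian symmetric matrix. Divide the spectrum of the result at every gap longer than $m^{-5}$. The spectral projections, mapped back by $V$, locate the parts of a partition of $T$.

(iii) Find a part $T'$ with $\mathbb E(\chi_T-\chi_{T'})\ge\gamma L^{-3d}/2$. If there is none, repeat (ii).

**Return:** the cut of $\mathbb E[xx^T\mid\chi_T-\chi_{T'}=1]$ at level $1/(8s^2)$.

---
**Subroutine 3** Subspace Refinement and Erasure Estimation

**Input:** estimates of all $P_i$, and a target accuracy $e$.

(i) Let $\mathcal E$ consist of those events $\{i\in\sigma\}$ and $\{i\in\sigma,\ l\notin\sigma\}$ whose estimated probability is at least $\gamma/3$. For $E\in\mathcal E$, compute $\Gamma_E=\mathbb E[xx^T\mid E]$ and $w_j^E=\mathbb P(j\in\sigma\mid E)$ from hit moments.

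(ii) Over matrices $Y_j=(I-\hat P_j)Y_j\hat P_j$ with $\|Y_j\|\le1$, minimize

$$\max_{E\in\mathcal E}\Big\|\Gamma_E-\sum_jw_j^E(\hat P_j+Y_j+Y_j^T)\Big\|.$$

Replace $\hat P_j$ by the top rank-$r$ spectral projection of $\hat P_j+Y_j+Y_j^T$. Do this $O(\log n)$ times.

(iii) Let $\hat U_i$ be an orthonormal basis for $\hat P_i$, and put $\rho=2nL^2e$. For each column, solve

$$\min_{\hat c}\sum_i\|\hat c_i\|\quad\text{s.t.}\quad\max_i\Big\|\hat U_i^TD\Big(x-\sum_l\hat U_l\hat c_l\Big)\Big\|\le\rho.\tag{1}$$

**Return:** the $\hat P_i$, and for each column $\hat x=\sum_i\hat U_i\hat c_i$ and $\hat\sigma=\{i:\|\hat c_i\|>10s\rho\}$.

---

The method finds a group by Subroutine 1 and splits it into single subspaces by repeated use of Subroutine 2. Once all $k$ subspaces have been found, it runs Subroutine 3.

**Theorem 1.** *There is an absolute constant $C$ such that for all $a\ge1$ and $\delta>0$ there are constants $b,n_0$ with the following property. Suppose that **A1** and **A2** hold, $n\ge n_0$, and*

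$$k\le n^a,\qquad\gamma\ge n^{-a},\qquad n^b\le N\le\exp(n^{\delta/2}),$$

$$\nu\le L^{-C},\qquad p\ge\min\{1,\ \mu L^C/n\}.\tag{2}$$

*Then, with probability at least $1-n^{-a}$, the method runs in time polynomial in $n$ and $N$, and after relabeling*

$$\max_i\|\hat P_i-P_i\|\le n^{-a},\qquad\max_j\|\hat x_j-x_j\|\le n^{-a}.$$

*Each fixed support is returned correctly with probability at least $1-n^{-a}$.*

**Theorem 2.** *Assume the hypotheses of Theorem 1, with larger $b$ and $n_0$. Assume also that for every ordered pair $i\ne l$, at least $\gamma N$ supports contain $i$ but not $l$. Then for every $t$, with probability at least $1-n^{-a}$, one can recover all supports exactly, and all $P_i$ and $x_j$ within $2^{-t}$, in time polynomial in $n$, $N$ and $t$. The constant $b$ does not depend on $t$.*

Independent uniformly random subspaces have $\mu=O(\log n)$ and $\nu=O(\sqrt{(r+\log n)/n})$ with high probability. For them, (2) allows $k=n^a$ and $sr\le n^{1/(3C)}$. When $sr\le n^\delta$, an average of $\mu n^{C\delta}$ entries per column suffices, and $\delta$ can be arbitrarily small. The case $r=p=1$ is dictionary learning, and it needs no condition on $\mu$.

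Theorem 2 needs some two-sided condition. If $i$ never occurs without $l$, tilting $S_i$ inside $S_i+S_l$ changes none of the sums that contain the columns.

These theorems do not contain the theorem of [5]. That result needs neither Gaussian coefficients nor nearly orthogonal subspaces, and it uses fewer entries per column.

## III. Skeleton-Proof of Theorem 1

We write $A\lesssim B$ if $A\le L^cB$ for an absolute constant $c$ that does not depend on $C$, $a$ or $\delta$. Constants that depend on $d$ are at most $L$ once $n\ge n_0$. For large $C$, a bound $A\lesssim\eta^\beta$ implies $A\le\eta^{\beta'}$ for each of the finitely many pairs $\beta>\beta'$ used below. Note that $\nu\le\eta$, $p\ge1/n$ and $L\le\operatorname{poly}(n)$.

A quantity is *negligible* if it can be made smaller than any fixed inverse polynomial in $n$, by increasing the constant $J$ of Lemma 2 and drawing polynomially many columns. Statements about the subroutines hold up to a negligible failure probability.

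The method draws polynomially many indices with replacement. For large $b$, repeated indices have negligible probability, so we may treat the drawn columns as independent.

If a monomial $x^\alpha$ involves the coordinate set $F$, then $x^\alpha1\{F\subset\omega_2\}/p'^{|F|}$ is unbiased for it, given $x$ and $\omega_1$. Chebyshev's inequality therefore gives negligible error for $\mathbb E[\psi(u)x^\alpha]$ whenever $\psi$ and the degree are bounded.

### A. Conditioning on the hidden support

Put $\|z\|_{\mathcal S}=\max_i\|P_iz\|$. By **A1**,

$$\sum_i\|c_i\|\le4L^2\quad\Longrightarrow\quad\sum_iU_ic_i\in\mathcal B.\tag{3}$$

Each coefficient vector has norm at most $L$, except with probability $e^{-L}$. We use this bound for all seeds and all decoded columns.

**Lemma 1.** *(i) For fixed $z\in\mathcal B$, except with probability $\operatorname{poly}(n)e^{-L}$,*

$$\|(D-I)z\|_{\mathcal S}\le\eta,\qquad\max_{i,l}\|U_i^T(D-I)U_l\|\le\eta.$$

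*The same holds for $D_1$.*

*(ii) Suppose that $\|z\|\le\operatorname{poly}(n)$ and $\|z-z_0\|_{\mathcal S}\le\tau$ for some $z_0\in\mathcal B$ and $\tau\ge\eta$. Then flattening takes polynomial time and returns $y\in\mathcal B$ with $\|y-z\|_{\mathcal S}\le2L\tau$.*

An ordinary threshold on $u$ distorts the coefficients of the selected columns. This distortion can exceed the effect of a rare support. The next lemma removes it to any order.

**Lemma 2.** *For every integer $J\ge1$ there are an explicit function $\varphi$, with $\varphi(u)$ and $u\varphi'(u)$ bounded, and an increasing function $h:[0,\infty)\to[0,1]$ with the following properties. Condition on $\sigma$ and $D_1$, and let*

$$v=\operatorname{Var}(u)=\theta^{-2}\sum_{i\in\sigma}\|P_iD_1z\|^2.$$

*For monomials of bounded degree,*

$$\mathbb E[\varphi(u)x^\alpha]=1\{v\ge1\}\,\mathbb Ex^\alpha+O(\min\{v,1/v\}^J).\tag{4}$$

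*Moreover, $\mathbb E\varphi(u)=h(v)$ and*

$$\|\mathbb E[\varphi(u)xx^T]-h(v)P_\sigma\|\le2\,\mathbb E[u\varphi'(u)]=O(\min\{v,1/v\}^J).\tag{5}$$

Call $z\in\mathcal B$ *silent outside $T$* if $\|P_iz\|\le\eta^{1/3}$ for all $i\notin T$. Call it a *detector for $T$* if also $\|P_iz\|\ge\eta^{1/6}$ for all $i\in T$.

On the event of Lemma 1(i), a silent vector has $v\le4s\eta^{1/6}\le1/L$ when $\chi_T=0$. A detector also has $v\ge\eta^{-1/6}/4\ge L$ when $\chi_T=1$. By (4), the gate of a detector gives the hit moments with negligible error.

**Lemma 3.** *If $|T|\le4s^2$ and $T$ is located with error $\eta^{0.4}$, then its hit moments can be computed in polynomial time with negligible error.*

The accuracy of the output does not depend on the error of the input. This is what prevents errors from growing as more subspaces are found.

### B. Local subspace estimation

**Lemma 4.** *Let $w_i\ge0$, $\sum_iw_i\le s$ and $L^{-3}\le\lambda\le1$. Let $\Gamma$ be symmetric with $\|\Gamma-\sum_iw_iP_i\|\le L\eta$. Then the cut of $\Gamma$ at level $\lambda$ locates a set $W$ with error $\lesssim\eta$, where*

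$$\{i:w_i\ge2\lambda\}\subset W\subset\{i:w_i\ge\lambda\}.$$

**Lemma 5.** *Suppose that $|K|<k$ and $\|\hat P_i-P_i\|\le\eta^{0.9}$ for $i\in K$. Then Subroutine 1 runs in polynomial time and locates, with error $\lesssim\eta$, a set $W\not\subset K$ with $|W|\le4s^2$.*

**Lemma 6.** *Suppose that $2\le|T|\le4s^2$ and $T$ is located with error $\eta^{0.9}$. Then Subroutine 2 runs in polynomial time and locates, with error $\lesssim\eta$, a set $W$ with $|W|\le8s^3$ and $\emptyset\ne T\cap W\ne T$.*

We check that these lemmas can be applied repeatedly. Start with a set $W_0$ from Lemma 5, and keep replacing a set $T$ by $T\cap W$ and $T\setminus W$ as in Lemma 6. Each resulting set is the intersection of $W_0$ with at most $4s^2$ of the sets $W$ or their complements.

If $\Pi$ locates $W$ with error $\tau$, then for every matrix $A$,

$$\|A\Pi-P_{T\cap W}\|\le\|A-P_T\|+2\tau+|T||W|\nu.$$

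The same bound holds for $A(I-\Pi)$ and $T\setminus W$. Errors therefore add along the product of the corresponding projections. Symmetrizing this product and rounding its eigenvalues to $0$ or $1$ locates the set with error $\lesssim\eta$. This is at most $\eta^{0.9}$, as the lemmas require.

Thus $W_0$ is split into singletons, and at least one of them is new. Duplicates are recognized because $\|P_i-P_l\|\ge1-\nu$ for $i\ne l$. After at most $k$ rounds, every $P_i$ is known within $\eta^{0.9}$.

### C. Subspace refinement and assignment

**Lemma 7.** *Given all $P_i$ within $\eta^{0.9}$, steps (i) and (ii) of Subroutine 3 return them with negligible error.*

**Lemma 8.** *Suppose that $\max_i\|\hat P_i-P_i\|\le e\le\eta/(4n)$. Consider a column that satisfies $\max_i\|c_i\|\le L$ and the second bound of Lemma 1(i). After aligning the bases, the solution of (1) satisfies*

$$\sum_i\|\hat c_i-c_i\|\le10s\rho,\qquad\|\hat x-x\|\le11s\rho.$$

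Since $N\le\exp(n^{\delta/2})$, Lemma 8 applies to all columns simultaneously. A support is returned correctly when all its coefficient vectors have norm above $20s\rho$. This fails with probability at most $20s^2\rho$. By Lemma 7 we may take $e$ negligible, which proves Theorem 1. ∎

## IV. Recovery to Arbitrary Precision

We now prove Theorem 2. Write $S_\sigma=\sum_{i\in\sigma}S_i$ and $U_\sigma=[U_i]_{i\in\sigma}$. We first show that the observed entries control perturbations of the subspaces.

*Step 1.* Let $y\perp S_i$ be a unit vector, and put $\kappa=1/(10\sqrt s)$. We claim that

$$\mathbb P\big(i\in\sigma,\ \operatorname{dist}(y,S_\sigma)\ge\kappa\big)\ge\gamma.\tag{6}$$

This follows from **A2** unless $\|y-\sum_{l\in\sigma}U_l\beta_l\|<\kappa$ for some support $\sigma\ni i$ and some vectors $\beta_l$.

In that case, note that the Gram matrix of any $2s$ blocks $U_l$ is within $1/100$ of the identity. Hence some $\|\beta_l\|\ge8\kappa$. Since $U_i^Ty=0$, we have $\|\beta_i\|\le2\kappa$, so $l\ne i$. Every support $\sigma'$ that omits $l$ has $\operatorname{dist}(y,S_{\sigma'})\ge0.99\|\beta_l\|-\kappa\ge\kappa$. The two-sided condition gives (6).

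*Step 2.* Fix $y$ and $\sigma$, and put $\Delta=\operatorname{dist}(y,S_\sigma)/\sqrt n$. Let $\beta^1$ be the least-squares fit of $y$ by $U_\sigma$ on $\omega_1$. On the event of Lemma 1(i),

$$\|(y-U_\sigma\beta)_{\omega_1}\|^2\ge(p'/2)\|\beta-\beta^1\|^2\quad\text{for all }\beta.$$

Some coordinate of $y-U_\sigma\beta^1$ has magnitude at least $\Delta$. It lies in $\omega_2$ with probability $p'$, and its magnitude stays at least $\Delta/2$ if $\|\beta-\beta^1\|\le\Delta/4$. Consequently,

$$\mathbb E_\omega\min_\beta\|(y-U_\sigma\beta)_\omega\|^2\ge p'^2\Delta^2/64.\tag{7}$$

*Step 3.* For $n\times r$ matrices $Y_i$ with $U_i^TY_i=0$, consider the random quadratic form

$$F(Y)=\min_\beta\Big\|\Big(\sum_{i\in\sigma}Y_ic_i-U_\sigma\beta\Big)_\omega\Big\|^2.$$

Averaging over the $c_i$ removes the cross terms between the columns of the $Y_i$. Thus (6) and (7) give $\mathbb EF(Y)\ge n^{-a_1}\sum_i\|Y_i\|_F^2$. By Chebyshev's inequality for the coefficients of $F$, its average over $n^{a_2}$ drawn columns satisfies half this bound for all $Y$, with probability at least $1-n^{-a}/4$.

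Each restriction of $U_{\sigma_j}$ to the observed rows has least singular value at least $\sqrt{p/2}$. Hence the Jacobian of the observed entries of these columns, with respect to the $Y_i$ and the coefficients, has least singular value at least $n^{-a_3}$. The constants $a_1,a_2,a_3$ depend only on $a$ and $\delta$.

*Step 4.* Apply Theorem 1 with a much larger constant $a'$ in place of $a$. Condition (2) is unchanged. By a union bound, the supports of the $n^{a_2}$ columns are all correct. For these columns, consider the quadratic equations

$$\Big(\sum_{i\in\sigma_j}(\hat U_i+Y_i)c'_{ij}-x_j\Big)_{\omega_j}=0,\qquad\hat U_i^TY_i=0.$$

The true subspaces give an exact solution. It lies within $n^{O(1)-a'}$ of the starting point $(0,\hat c)$, where the $O(1)$ does not depend on $a'$. Its Jacobian is equally close to that of Step 3, after rotating each $\hat U_i^\perp$ onto $U_i^\perp$. The second derivatives are polynomially bounded.

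For large $a'$, the Gauss–Newton iteration therefore converges quadratically to this solution. Run it to accuracy $e=2^{-t}/(N\operatorname{poly}(n))$ and apply Lemma 8. The probability that any support is wrong is then at most $20Ns^2\rho\le n^{-a}/4$. ∎

## V. Conclusion

For Gaussian coefficients and incoherent subspaces, recovery under the sums-of-subspaces model needs neither pure columns nor random supports. It suffices that the supports use and distinguish the subspaces with inverse-polynomial frequency. The exponents in our bounds are large, and we make no claim of practical efficiency. Other coefficient laws and polylogarithmic numbers of entries per column are not covered by this analysis.

## Appendix

### A. Proof of Lemma 1

(i) There is nothing to prove if $p=1$. Otherwise $np\ge\mu\eta^{-3}$. Each entry of $U_i^T(D_1-I)z$ is a sum of independent centered terms. Each term is at most $2L^4\eta^3$ in magnitude, and the total variance is at most $\|z\|_\infty^2/p'\le2L^6\eta^3$.

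By Bernstein's inequality, the entry exceeds $\eta/r$ in magnitude with probability at most $e^{-L}$. Apply this to $z$ and to the columns of each $U_l$, which lie in $\mathcal B$, and take a union bound. The argument for $D$ is the same.

(ii) Gaussian moments give $f(z)=\mathbb E\big(\sum_{i\in\sigma}\|P_iz\|^2\big)^d$. By **A2**,

$$\gamma\|z\|_{\mathcal S}^{2d}\le f(z)\le s^d\|z\|_{\mathcal S}^{2d}.$$

Since $z_0$ is feasible, $f(y-z)\le2s^d\tau^{2d}$. The bound follows from $\gamma^{-1/d}\le L$.

The objective is convex, has a polynomial Lipschitz constant on $\mathcal B$, and has coefficients known with negligible error. Projected gradient descent therefore reaches the required accuracy in polynomial time. □

### B. Proof of Lemma 2

Let $g,g'$ be independent standard Gaussians, and put

$$\psi_j(u)=\mathbb E[g'^{2j}\cos(ug')]/(2j-1)!!.$$

This is an even polynomial times $e^{-u^2/2}$, and

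$$\mathbb E\psi_j(\sqrt v\,g)=\mathbb E[g'^{2j}e^{-vg'^2/2}]/(2j-1)!!=(1+v)^{-j-1/2}.$$

Define

$$h(v)=c_J\int_{(1+v)^{-1/2}}^1t^{2J}(1-t^2)^J\,dt,$$

with $c_J$ chosen so that $h(\infty)=1$. Then $h$ is a constant plus an odd polynomial in $(1+v)^{-1/2}$. The corresponding combination $\varphi$ of $1$ and the $\psi_j$ satisfies $\mathbb E\varphi(\sqrt v\,g)=h(v)$.

We have $h'(v)=\frac12c_Jv^J(1+v)^{-2J-3/2}\ge0$. Hence $h(v)-1\{v\ge1\}$ and $v^jh^{(j)}(v)$, for each fixed $j\ge1$, are $O(\min\{v,1/v\}^J)$.

Let $\mathrm{He}_j$ be the Hermite polynomials. Gaussian integration by parts and the heat equation give

$$\mathbb E[\varphi(\sqrt v\,g)\mathrm{He}_{2j}(g)]=(2v)^jh^{(j)}(v).\tag{8}$$

The expectations with odd Hermite polynomials vanish, because $\varphi$ is even.

If $v=0$, then $\varphi(u)=h(0)=0$ and the claims are immediate. Otherwise put $g=u/\sqrt v$ and write $x=g\zeta+x'$. Here $x'$ is Gaussian and independent of $g$, and $\|\zeta\|^2\le\|P_\sigma\|\le2$.

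The function $\mathbb E[x^\alpha\mid g]$ is a polynomial of bounded degree. Its Hermite coefficients are bounded, and the constant one is $\mathbb Ex^\alpha$. So (8) gives (4). For second moments, (8) gives

$$\mathbb E[\varphi(u)xx^T]=h(v)P_\sigma+2vh'(v)\zeta\zeta^T.$$

Since $2vh'(v)=\mathbb E[u\varphi'(u)]$, this proves (5). □

### C. Proof of Lemma 3

Let $z$ be a uniformly random unit vector in the range of the locating projection $\Pi$. This range has dimension $r|T|\le4L^2$. We have $\|z-P_Tz\|\le\eta^{0.4}$, and $P_Tz\in\mathcal B$ by (3). For $l\notin T$, we have $\|P_lz\|\le\eta^{0.4}+|T|\nu$.

For each $i\in T$, a unit vector of $S_i$ has a projection of norm at least $1/2$ under $\Pi$. Anti-concentration on the sphere then gives $\min_{i\in T}\|P_iz\|\ge L^{-4}$ with probability at least $0.9$. On this event, Lemma 1(ii) shows that the flattened vector is a detector for $T$.

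Repeat this $O(\log n)$ times, and take the median of the estimates of each moment. □

### D. Proof of Lemma 4

The matrix $\sum_iw_iP_i$ has trace at most $sr$. So $\Gamma$ has at most $2sr/\lambda$ eigenvalues above $\lambda$. The midpoint $\lambda'$ used in the cut is therefore at distance $\gtrsim1$ from the spectrum. Let $\Pi$ be the cut and put $W=\{i:w_i>\lambda'\}$.

By **A1**, $\|(\Gamma-w_iI)P_i\|\le L\e ta+s\nu$. The spectral gap then gives

$$\|(I-\Pi)P_i\|\lesssim\eta\quad(i\in W),\qquad\|\Pi P_i\|\lesssim\eta\quad(i\notin W).$$

Let $\Pi_W$ be the orthogonal projection onto $\sum_{i\in W}S_i$. Since $|W|\le s/\lambda$, we have $\|\Pi_W-P_W\|\le|W|\nu\lesssim\eta$. Hence $\|(I-\Pi)\Pi_W\|\lesssim\eta$. In the other direction,

$$\lambda\|\Pi(I-\Pi_W)\|\le\|\Pi\Gamma(I-\Pi_W)\|\le L\eta+\sum_{i\notin W}w_i\|\Pi P_i\|\lesssim\eta.$$

These two bounds give $\|\Pi-\Pi_W\|\lesssim\eta$. □

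### E. Proof of Lemma 5

Let the seed have support $\sigma_0$ and coefficients $c_i$, with $c_i=0$ outside $\sigma_0$. Put $T=\sigma_0\setminus K$.

Lemma 1 gives $\|P_iy-U_ic_i\|\lesssim\eta$ for all $i$. Since $\|y\|\le L^3$, we also have $\|\hat P_iy-U_ic_i\|\lesssim\eta^{0.9}$ for $i\in K$. Thus only indices in $\sigma_0$ are subtracted, and every remaining index of $K$ has $\|c_i\|\le2\eta^{1/2}$. After the second flattening,

$$\Big\|z-\sum_{i\in T}U_ic_i\Big\|_{\mathcal S}\lesssim\eta^{1/2}.$$

So $z$ is silent outside $T$.

By **A2**, $T\ne\emptyset$ with probability at least $\gamma$. Given $\sigma_0$, all $i\in T$ have $\|c_i\|\ge2\eta^{1/6}$ with probability at least $1/2$, and then $z$ is a detector. A detector of a nonempty set passes the test in step (ii), by (4) and (5). Hence $O(\gamma^{-1}\log n)$ seeds suffice.

Now take any $z$ that passes, whether or not it is a detector. Allowing for estimation error, $q\ge\gamma/3$ and $\ell\le2\eta\gamma$. Averaging (5) gives

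$$\Big\|\frac{\mathbb E[\varphi(u)xx^T]}q-\sum_iw_iP_i\Big\|\le12\eta,\qquad w_i=\frac{\mathbb E[h(v)1\{i\in\sigma\}]}q.$$

These weights are nonnegative and sum to at most $s$. Silence makes $\mathbb E[h(v)(1-\chi_T)]$ negligible, so $\sum_{i\in T}w_i\ge1/2$. Some $i\in T$ therefore has $w_i\ge1/(2s)$. Apply Lemma 4 with $\lambda=1/(4s)$. □

### F. Proof of Lemma 6

*Local coordinates.* The square matrix $V^T[U_i]_{i\in T}$ is within $\lesssim\eta^{0.9}$ of an orthogonal matrix. The column blocks of that orthogonal matrix define mutually orthogonal rank-$r$ projections $Q_i$, $i\in T$, that sum to $I_m$. They satisfy $\|VQ_iV^T-P_i\|\lesssim\eta^{0.9}$. Also $\|V^TU_l\|\lesssim\eta^{0.9}$ for $l\notin T$. Thus

$$\tilde M=I-V^TP_\sigma V\quad\text{and}\quad M=\sum_{i\in T\setminus\sigma}Q_i\quad\text{satisfy}\quad\|\tilde M-M\|\lesssim\eta^{0.9}.$$

*The quadratic form.* For positive semidefinite $A$, put $\langle\Psi_H\rangle_A=\mathbb E\Psi_H(y)$ with $y\sim\mathcal N(0,A)$. By Wick's formula this is a polynomial in $A$, so it extends to all symmetric $A$. The same formula gives

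$$\mathcal Q(H)=\mathbb E\big[\chi_T\langle\Psi_H\rangle_{\tilde M}\big].$$

Suppose that $M$ has rank $R\ge1$, and let $y\sim\mathcal N(0,M)$. Its length is independent of its direction $\hat y$, and

$$m_j:=\mathbb E\|y\|^{2j}=R(R+2)\cdots(R+2j-2),$$

$$\mathbb E(\hat y^TH\hat y)^2=\frac{(\operatorname{tr}HM)^2+2\operatorname{tr}(HMHM)}{R(R+2)},\qquad\mathbb E\,\hat y^TH^2\hat y=\frac{\operatorname{tr}(H^2M)}R.$$

Since $m_{d+1}-(2d-2)m_d=(R+2)m_d$, we obtain

$$\langle\Psi_H\rangle_M=\alpha_R\big[(\operatorname{tr}HM)^2-\|HM-MH\|_F^2\big],\qquad\alpha_R=m_d/R\ge R^{d-1}.\tag{9}$$

Wick's formula writes $\langle\Psi_H\rangle_A$ as a bounded combination of products of traces. Each product has degree $d$ or $d+1$ in $A$, and has at most $d-1$ factors that do not contain $H$. At $A=\tilde M$, each such factor differs from $R$ by $\lesssim\eta^{0.9}$.

Therefore, for $R\ge1$, replacing $M$ by $\tilde M$ changes (9) by $\lesssim\eta^{0.9}\alpha_R\|H\|_F^2$. For $M=0$, the degree bound gives

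$$|\langle\Psi_H\rangle_{\tilde M}|\le\eta^{d/2}\|H\|_F^2\le\eta\gamma\|H\|_F^2.$$

So the columns that contain all of $T$ are suppressed, however frequent they are.

Let $\mathbb P_*$ be the law of $\sigma$ restricted to $\emptyset\ne\sigma\cap T\ne T$ and reweighted by $\alpha_R$. By **A2**, its normalizing constant $Z$ is at least $\gamma$. We have shown that

$$\|\mathcal Q/Z-(\mathcal A-\mathcal C)\|\lesssim\eta^{0.9},$$

where $\mathcal A$ and $\mathcal C$ are the operators of the forms $\mathbb E_*(\operatorname{tr}HM)^2$ and $\mathbb E_*\|HM-MH\|_F^2$. Both are positive semidefinite. The range of $\mathcal A$ lies in $\operatorname{span}\{Q_i\}$, and $\mathcal C$ vanishes on that span. Hence the positive part of $\mathcal A-\mathcal C$ is exactly $\mathcal A$.

*The partition.* Put $\kappa=\mathbb E_*R^2\in[1,m^2]$. This is the value of the form $\mathcal A-\mathcal C$ at $I$. Taking the positive part is Lipschitz in the Frobenius norm. Taking the square root is Hölder with exponent $1/2$ in the spectral norm.

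So if $G$ is the Gaussian matrix of step (ii), the matrix computed there is within $\lesssim\eta^{0.45}$ of

$$(\mathcal A/\kappa)^{1/2}G=\sum_{i\in T}\xi_iQ_i.$$

The $\xi_i$ are centered and jointly Gaussian, with

$$\operatorname{Var}(\xi_i-\xi_l)=\mathbb P_*(\sigma\text{ contains exactly one of }i,l)/\kappa.$$

Dividing the spectrum at gaps longer than $m^{-5}$ therefore partitions $T$. By the Davis–Kahan theorem, each part is located with error $\lesssim\eta^{0.45}$. Lemma 3 then applies to every part. Indices in the same part satisfy $|\xi_i-\xi_l|\le m^{-4}$.

With probability at least $0.6$, every difference $|\xi_i-\xi_l|$ is at least $m^{-2}$ times its standard deviation. On this event, two indices in the same part are separated with $\mathbb P_*$-probability at most $\kappa m^{-4}\le m^{-2}$. There are at most $m^2/2$ pairs. So with $\mathbb P_*$-probability at least $1/2$, the proper subset $\sigma\cap T$ is a union of parts.

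Some part $T'$ is thus entirely absent with $\mathbb P_*$-probability at least $1/(2m)$. Removing the weights gives

$$\mathbb E(\chi_T-\chi_{T'})\ge\frac Z{2m(m+2d)^{d-1}}\ge\gamma L^{-3d}.$$

Hence step (iii) succeeds within $O(\log n)$ attempts.

*The output.* The accepted event $\{\chi_T-\chi_{T'}=1\}$ has inverse-polynomial probability. Lemma 3 therefore gives its conditional covariance $\sum_iw_iP_i$ with negligible error. Here $w_i$ is the conditional probability that $i\in\sigma$.

These weights vanish on $T'$ and sum to at least $1$ on $T$. So some $i\in T$ has $w_i\ge1/(4s^2)$. Lemma 4 with $\lambda=1/(8s^2)$ gives a set $W$ of size at most $8s^3$ that meets $T$ and avoids $T'$. □

### G. Proof of Lemma 7

Any set of at most three indices is located by rounding the sum of its $\hat P_i$. Lemma 3 and inclusion–exclusion then give all $w_j^E$, and all $\Gamma_E=\sum_jw_j^EP_j$, with negligible error. By **A2**, the family $\mathcal E$ contains every event $\{i\in\sigma\}$. For each pair, it also contains at least one of the two separating events.

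We first show that the linear problem in step (ii) is well conditioned. For matrices $Y_j=(I-\hat P_j)Y_j\hat P_j$, put

$$H_E=\sum_jw_j^E(Y_j+Y_j^T),\qquad\beta=\max_E\|H_E\|,\qquad y=\max_j\|Y_j\|.$$

Put also $\nu'=\max_{i\ne j}\|\hat P_i\hat P_j\|\le3\eta^{0.9}$ and $\beta'=\beta+2s\nu'y$.

If $E$ implies $i\in\sigma$, then expanding $\hat P_lH_E\hat P_i$ for $l\ne i$ gives

$$\|\hat P_lY_i+w_l^E(\hat P_iY_l)^T\|\le\beta'.$$

Order a given pair so that $\{i\in\sigma,\ l\notin\sigma\}\in\mathcal E$. This event gives $\|\hat P_lY_i\|\le\beta'$. The event $\{l\in\sigma\}$ then gives $\|\hat P_iY_l\|\le2\beta'$. So $\|\hat P_iY_j\|\le2\beta'$ for all $i\ne j$.

For $E=\{i\in\sigma\}$, we have

$$H_E\hat P_i=Y_i+\sum_{j\ne i}w_j^E\big(Y_j\hat P_i+(\hat P_iY_j)^T\big).$$

Hence $y\le3s\beta'$. Since $12s^2\nu'\le1$, it follows that

$$y\le6s\beta.\tag{10}$$

Let $\epsilon=\max_j\|P_j-\hat P_j\|$ and $Y_j^*=(I-\hat P_j)P_j\hat P_j$. The two diagonal blocks of $P_j-\hat P_j$ relative to $\hat P_j$ agree, up to sign, with those of $(P_j-\hat P_j)^2$. Thus

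$$\|P_j-\hat P_j-Y_j^*-Y_j^{*T}\|\le\epsilon^2.$$

The objective at $Y^*$ is therefore at most $s\epsilon^2$ plus a negligible term. Apply (10) to the difference between $Y^*$ and the minimizer. The new error is $O(s^2\epsilon^2)$ plus a negligible term. Since $\epsilon\le\eta^{0.9}$, the error at least halves in each step until it is negligible. □

### H. Proof of Lemma 8

Rotate the bases so that $\|\hat U_i-U_i\|\le2e$. Since $\|D\|\le n$, the true coefficients are feasible in (1). Lemma 1(i) gives

$$\|\hat U_i^TD\hat U_l-1\{i=l\}I\|\le\nu+\eta+4ne\le3\eta.$$

Put $A=\sum_i\|\hat c_i-c_i\|$ and $A_\infty=\max_i\|\hat c_i-c_i\|$. Subtracting the two feasibility conditions gives $A_\infty\le2\rho+3\eta A$. Optimality, even up to an additive $\rho$, gives $A\le2sA_\infty+\rho$.

Since $6s\eta\le1/2$, we obtain $A\le10s\rho$. Finally, $\|\hat x-x\|\le A+2esL\le11s\rho$. □
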